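# Nearly Tight Bounds on the Price of MAP Inference in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured predictors usually return the most probable labeling (MAP inference), although Hamming error is minimized by choosing the most probable value of each label (marginal inference). Globerson, Roughgarden, Sontag and Yildirim asked how much accuracy this costs. They proved that, on grids with small edge noise, an algorithm based on maximization is optimal up to a constant factor.

We determine how far such a guarantee extends. Fix any edge noise $p\in(0,1/2)$, and let $q$ be the node noise. We show that the worst ratio, over all graphs, between the errors of MAP and marginal inference is $(1-2q)^{-2+o(1)}$ as $q\to1/2$. The lower bound is a family of graphs on which MAP mislabels almost half the nodes, while marginal inference mislabels an $O((1-2q)^2)$ fraction. It is built from a planar gadget on which maximization is systematically wrong. The upper bound implies that, for all fixed $p$ and $q$, MAP is within a constant factor of optimal on every graph.

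## 1 Introduction

A structured predictor outputs many labels at once and is typically judged by the number it gets wrong. When the distribution of the data is known, marginal inference minimizes the expectation of this number. MAP inference instead maximizes the chance that every label is right. It is nevertheless the more common rule, because it is an optimization problem and needs no normalizing constant.

Globerson, Roughgarden, Sontag and Yildirim [5] introduced a model in which the two rules can be compared. Each of the $N$ nodes of a known graph has a hidden binary label. Each edge reports whether its endpoints agree, and errs with probability $p$. Each node reports its own label, and errs with probability $q$. For square grids and small $p$, they proved that a two-stage variant of MAP has error $O(p^2N)$ and that every algorithm has error $\Omega(p^2N)$. The general loss of MAP relative to marginal inference is one of their motivating questions, and they single out $q$ near $1/2$ as the interesting regime.

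This paper determines that loss for arbitrary graphs, up to a subpolynomial factor. Let $\rho(p,q)$ be the supremum over graphs of the ratio between the two errors. For every $p\in(0,1/2)$, every $\eta>0$ and all $q$ bounded away from zero, we prove
$$\frac{c(p)}{(1-2q)^{2}}\ \le\ \rho(p,q)\ \le\ \frac{C(p,\eta)}{(1-2q)^{2+\eta}} .$$

The lower bound rests on a gadget whose most likely labeling tends to give two nodes the *wrong* relative sign, even though every observation favors the truth. Parallel copies amplify the mistake until it overrides the node observations. The example also limits the intuition that more pairwise terms give better predictions. Adding correctly modeled edges raises the error rate of MAP from $O((1-2q)^2)$ to almost $1/2$. Tuning the relative weight of node and edge terms improves the worst-case ratio by at most a subpolynomial factor.

The upper bound shows that the exponent of this example is the worst possible. It assumes nothing about degrees, planarity or expansion, and it does not require small edge noise. Its proof compares the two errors through a percolation process, without computing either one.

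## 2 Related Work

**Approximate Recovery:** Foster, Reichman and Sridharan [4] obtained error $\widetilde O(pN)$ on every connected graph for fixed $q$. They also obtained nearly optimal rates on hypergrids, ring lattices and related families, using decoders based on tree decompositions. As in [5], optimality follows from separate upper and lower bounds for each family. Bello and Honorio [2] studied exact recovery. We know of no earlier bound on the ratio of the two Hamming errors that holds for all graphs.

**Decoding Temperature:** In statistical physics, MAP is decoding at zero temperature and marginal inference is decoding at the Nishimori temperature [11]. The closest earlier example is due to Pei [12]. He gives a computer-assisted proof that a decorated square lattice, with $p=9/10000$ and no node observations, is ordered at the Nishimori temperature and disordered at low temperature. His gadget uses long parallel paths, which carry almost no information but still influence the optimum. Our "coins" use the same mechanism. We arrange them so that the correlation with the truth becomes negative, at any prescribed $p$.

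**Erasures:** Information percolation [1, 13] bounds the optimal error from below by erasing each observation with probability $4p(1-p)$. Hassani, Kudekar, Mondelli and Urbanke [7] bound the conditional entropy of any linear code from above using erasure probability $2\sqrt{p(1-p)}$. The gap between these probabilities is too large for our purpose. Lemma 4.5 is an approximate converse to the second bound for well-connected graphs.

**Percolation and Cuts:** Several of our techniques are adapted from earlier work.

- We count cuts by showing that each is a reasonably likely outcome of a random process, as in [3, 6].
- Comparing the number of clusters with a death process goes back to Lomonosov and Polesskii [9].
- Describing cuts by a spanning tree that they rarely cross is an idea of Karger [8].
- Lemma 4.5 plants a random structure in the noise, in the spirit of [10].
- Lemma 4.6 uses a coordinatewise comparison of the kind found in [14].

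## 3 Preliminaries

**The Generative Model and Hamming Error:** Let $G=(V,E)$ be a finite simple graph with $N=|V|$, and let $Y\in\{\pm1\}^V$ be the ground truth. We observe $X_{uv}=Y_uY_vZ_{uv}$ for $uv\in E$ and $X_v=Y_vZ_v$ for $v\in V$. The signs $Z$ are independent, with $\Pr[Z_{uv}=-1]=p$ and $\Pr[Z_v=-1]=q$, where $p,q\in(0,1/2)$. The error $e(\mathcal A)$ of an algorithm is its expected number of mislabelled nodes, maximized over $Y$. Logarithms are natural, and we write
$$b=1-2p,\qquad \beta=1-2q .$$

**MAP and Marginal Estimators:** Describe a candidate labeling $y$ by $\sigma_v=y_vY_v$, so that $v$ is mislabelled when $\sigma_v=-1$. MAP inference maximizes
$$\sum_{uv\in E}Z_{uv}\sigma_u\sigma_v+\gamma\sum_{v\in V}Z_v\sigma_v, \tag{1}$$
with node weight $\gamma=\log\frac{1-q}{q}\big/\log\frac{1-p}{p}$. Our results hold for every tie-breaking rule.

Marginal inference under the uniform prior is minimax optimal [5, Appendix A]. Let $\mathrm{err}_v$ be its probability of mislabelling $v$. Its error is $\mathrm{OPT}=\sum_v\mathrm{err}_v$.

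**Definition 3.1 (Price of MAP Inference).** $\rho(p,q)=\sup_G\, e(\mathrm{MAP})/\mathrm{OPT}$.

**Weighted Cuts:** Let $G^+$ be $G$ together with a *root* that has known label $+1$ and is adjacent to every node. Node observations then become edge observations. For an edge $e$ of $G^+$ with noise $p_e\in\{p,q\}$, put
$$b_e=1-2p_e,\qquad w_e=\log\frac{1-p_e}{p_e},\qquad c_e=-\tfrac12\log(1-b_e^2)=\log\cosh\frac{w_e}{2}.$$
Then $\Pr[Z_e=z]=\frac12e^{-c_e+w_ez/2}$. Comparing power series in $b_e$ gives
$$b_e^2\le 2c_e\le b_ew_e\le4c_e. \tag{2}$$

We call $c_e$ the *weight* of $e$, and write $c(F)$ for the total weight of an edge set $F$. For $S\subseteq V$, let $\delta(S)$ be its edge boundary in $G^+$, and define
$$c(S)=c(\delta(S)),\qquad L(S)=-\sum_{e\in\delta(S)}w_eZ_e,\qquad \lambda_v=\min_{S\ni v}c(S).$$
Thus $L(S)$ is the gain in log-likelihood from replacing $Y$ by $Y^S$, the labeling with $S$ flipped. By Markov's inequality,
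$$\Pr[L(S)\ge0]\le \mathbf E\,e^{L(S)/2}=e^{-c(S)}. \tag{3}$$

The set $D$ mislabelled by MAP maximizes $L$, and $L(D)$ is additive over the components of $G[D]$. Hence every such component $S$ has $L(S)\ge0$. This is the Flipping Lemma of [5] with node terms included.

**A Small Example:** Consider four nodes with score
$$\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_4+10a\,\sigma_1\sigma_3+10a'\sigma_2\sigma_4,$$
where $a,a'$ are independent fair signs. The first three terms favor the truth, and the last two are pure noise.

A maximizer satisfies both large terms. The others then sum to $(a+a'+aa')\sigma_1\sigma_4$. The coefficient is $3$ if $a=a'=1$, and is $-1$ otherwise. So the relative sign of nodes 1 and 4 is wrong with probability $3/4$. Section 4.2 realizes this score within the model.

## 4 The Price of MAP Inference in General Graphs

### 4.1 An Upper Bound on the Error

**Theorem 4.1.** *For all $p,q_0\in(0,1/2)$ and $\eta>0$ there is a constant $C$ such that, for every graph and every $q\in[q_0,1/2)$,*
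$$e(\mathrm{MAP})\le C\beta^{-2-\eta}\cdot\mathrm{OPT}.$$

Put $\tau=\beta^2/2$. Every node has an edge to the root, so (2) gives $c(S)\ge\tau|S|$. Let $H$ be the largest Hamming error of a maximizer of (1). After rescaling $\eta$, it suffices to prove, for $\eta\in(0,1)$, that
$$\mathbf E H\le C\tau^{-1-9\eta}\,\mathrm{OPT}.$$
Both sides are additive over disjoint copies of $G$, and $\mathrm{OPT}>0$. We may therefore assume $\mathrm{OPT}\ge1$.

Constants $C_0$ depend only on $p,q_0$, and constants $C$ may also depend on $\eta$. Their values change from line to line. For example, $w_e^2\le C_0c_e$. Appendix A states three standard facts, (F1)–(F3), used below.

The ratio $\log\cosh(w/6)/\log\cosh(w/2)$ is less than $1/3$ for $w>0$, by strict convexity, and tends to $1/9$ as $w\to0$. Since the $w_e$ are bounded, there is $s=s(p,q_0)\in(0,1)$ with
$$c_e-\log\cosh(w_e/6)\ge\tfrac23(1+8s)\,c_e\quad\text{for all }e. \tag{4}$$
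Fix
$$J=\Big\lceil\frac{32}{s\eta}\Big\rceil,\qquad \varepsilon=\frac{2^{-J-1}}3\le\frac s2,\qquad \Lambda=\frac{16}s\log\frac1\tau+\Lambda_0,$$
where $\Lambda_0$ is a sufficiently large constant. Call a node *weak* if $\lambda_v<\Lambda$, and let $U$ be the set of weak nodes. We treat separately the mislabelled components that avoid $U$ and those that meet it.

We start with a standard two-point bound (compare [7, Lemma 3]).

**Lemma 4.2.** *Every node satisfies $\mathrm{err}_v\ge\frac12\exp(-\lambda_v-C_0\sqrt{\lambda_v})$. In particular, at most $C_0e^{2x}\,\mathrm{OPT}$ nodes have $\lambda_v\le x$.*

*Proof:* Choose $S\ni v$ with $c(S)=\lambda_v$, and reveal the unordered pair $\{Y,Y^S\}$. The best error probability at $v$ is then
$$\tfrac12\sum_{z\in\{\pm1\}^{\delta(S)}}\min\{\Pr[z],\Pr[-z]\}=\tfrac12e^{-c(S)}\,\mathbf E_z\, e^{-|\sum_ew_ez_e|/2},$$
where $z$ is uniform on the right. Apply Jensen's inequality and $\mathbf E_z|\sum_e w_ez_e|\le(\sum_e w_e^2)^{1/2}\le C_0\sqrt{c(S)}$. ∎

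The rest of the proof uses an auxiliary percolation process. Each edge $e$ of $G^+$ opens at an independent exponential time of rate $c_e$. An edge set $F$ is thus entirely closed at time $t$ with probability $e^{-tc(F)}$. A *cluster* is a connected component of the graph of open edges.

**Lemma 4.3.** *Let $A\subseteq D\subseteq V$. Suppose $A$ meets every component of $G[D]$ and $D\setminus A$ contains no weak node. With probability at least $e^{-\varepsilon c(D)}$, every node of $D$ is joined to $A$ at time $s/2$ by an open path in $G[D]$.*

*Proof:* Contract $A$ to one node, which makes $G[D]$ connected. Start with a single piece. Whenever a piece has an internal cut of weight less than $\Lambda/4$, split it along that cut.

Suppose there are $r$ splits. The edges between pieces weigh at most $r\Lambda/4$ in total, and each of the $r$ pieces not containing $A$ has $c(\cdot)\ge\Lambda$. Hence $r\Lambda\le c(D)+r\Lambda/2$, so $r\le2c(D)/\Lambda$.

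While a piece has $k\ge2$ open components, they merge at rate at least $k\Lambda/8$. By (F1) applied to $k-1$, a piece with $n$ nodes is connected at time $s/2$ with probability at least $(1-e^{-s\Lambda/16})^n$. The pieces can be linked by $r$ further edges of $G$. Each of these is open with a probability $a>0$ that depends only on $p$ and $s$.

Since $|D|\le c(D)/\tau$, the required probability is at least
$$\big(1-\tau e^{-s\Lambda_0/16}\big)^{c(D)/\tau}\,a^{2c(D)/\Lambda_0}.$$
This is at least $e^{-\varepsilon c(D)}$ when $\Lambda_0$ is large. ∎

**Components Without Weak Nodes:** For $v\notin U$, let $\mathcal C_v$ be the family of connected subsets of $V\setminus U$ that contain $v$. By Lemma 4.3, each $S\in\mathcal C_v$ is the cluster of $v$ at time $s/2$ with probability at least $e^{-(s/2+\varepsilon)c(S)}$. Therefore
$$\sum_{S\in\mathcal C_v}e^{-sc(S)}\le1. \tag{5}$$
These sets have $c(S)\ge\Lambda$, so for large $\Lambda_0$ they also satisfy $|S|\le c(S)/\tau\le e^{sc(S)}$.

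**Lemma 4.4.** $\displaystyle\sum_{v\notin U}\Pr[L(S)\ge0\text{ for some }S\in\mathcal C_v]\le C\cdot\mathrm{OPT}$.

*Proof:* Draw $Y$ uniformly, and fix $v$ and $X$. Consider the labelings $y$ that agree with the marginal prediction at $v$ and satisfy $\Pr[y^S\mid X]\ge\Pr[y\mid X]$ for some $S\in\mathcal C_v$. Choose one such $S$ for each $y$, and group the labelings by their image $y^S$. In each group, call one most probable member the *leader*.

Leaders have distinct images. Each image is at least as probable as its leader and disagrees with the marginal prediction at $v$. So the leaders have total posterior mass at most that of the event that the prediction is wrong. Any other member $y$ of a group has a leader $y^{S\triangle S'}$, with $S'\in\mathcal C_v\setminus\{S\}$, that is at least as probable as $y$. Averaging over $X$ gives
$$\Pr[\exists S\in\mathcal C_v:L(S)\ge0]\le2\,\mathrm{err}_v+\sum_{S\ne S'\in\mathcal C_v}\Pr[L(S)\ge0,\ L(S\triangle S')\ge0]. \tag{6}$$

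Put $T=S\triangle S'$. Every edge of $\delta(S)\cup\delta(T)$ lies in exactly two of $\delta(S),\delta(S'),\delta(T)$. It contributes a factor $e^{-c_e}\cosh(w_e/6)$ to $\mathbf E\,e^{(L(S)+L(T))/3}$. Let $u$ minimize $\lambda_u$ over $S\cup S'$, so that all three cuts weigh at least $\lambda_u$. By Markov's inequality and (4), the summand in (6) is at most
$$e^{-(1+8s)(c(S)+c(S')+c(T))/3}\le e^{-(1+4s)\lambda_u}\,e^{-2sc(S)}\,e^{-2sc(S')}.$$

This bound is symmetric in $S$ and $S'$, so we may assume $u\in S$ at the cost of a factor 2. The total over all $v,S,S'$ is then at most
$$2\sum_{u\notin U}e^{-(1+4s)\lambda_u}\sum_{S\in\mathcal C_u}e^{-2sc(S)}\sum_{v\in S}\sum_{S'\in\mathcal C_v}e^{-2sc(S')}\le2\sum_{u}e^{-(1+4s)\lambda_u},$$
by (5) and $|S|\le e^{sc(S)}$. Lemma 4.2 bounds the last sum by $C\cdot\mathrm{OPT}$. ∎

**Components With Weak Nodes:** The next lemma is the main step. It shows that if heavy cuts remain closed slightly after time 1, then the noise typically makes some wrong labeling much more likely than the truth.

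**Lemma 4.5 (Planting Lemma).** *Let $\lambda_0$ be a sufficiently large constant, and let $W\subseteq\{v:\lambda_v\ge\lambda_0\}$. Put $M=\mathbf E\max_{S\subseteq W}L(S)$. Let $K$ be the largest $c(S)$ among sets $S\subseteq W$ whose boundary is closed at time $1+\varepsilon$. Then $\mathbf EK\le C(M+1)$.*

*Proof:* Put $\alpha=\varepsilon/4$, and fix $B\ge B_0:=\max\{\lambda_0,2M/\alpha\}$. Let $\mathcal E$ be the event that some $S\subseteq W$ with $B\le c(S)<2B$ has a closed boundary at time $1+\varepsilon$. We show that
$$\Pr[\mathcal E]\le e^{-\alpha^2B/C_0}. \tag{7}$$
Summing over $B=2^iB_0$ then proves the lemma. Assume $\Pr[\mathcal E]>0$, and on $\mathcal E$ select such a set $S$ by a fixed rule.

*Step 1: ordering the nodes.* Identify all nodes outside $W$ with the root. Every cut of the resulting graph weighs at least $\lambda_0$. Give edge $e$ the length $d_e=\Pr[e\in\delta(S)\mid\mathcal E]$, so that $\sum_ec_ed_e\le2B$. Take a minimum spanning tree for these lengths.

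Suppose the edges of length at most $a$ form $n\ge2$ components. Then the tree has $n-1$ edges longer than $a$, while all edges longer than $a$ weigh at least $n\lambda_0/2$ in total. Integrating over $a$ shows that the tree has length at most $4B/\lambda_0$.

List the nodes in depth-first order. Along this list, membership in $S$ changes at most twice per tree edge in $\delta(S)$. So, with conditional probability at least $1/2$, it changes at most $k=\lceil16B/\lambda_0\rceil$ times. Let $\pi$ be the law of $S$ conditioned also on this event. Since $\delta(S)$ is closed, every edge set $A$ satisfies
$$\pi\big(A\subseteq\delta(S)\big)\le\frac2{\Pr[\mathcal E]}\,e^{-(1+\varepsilon)c(A)}. \tag{8}$$

*Step 2: planting the cut.* Let $P=\prod_eP_e$ be the law of $Z$, and let $Q_e$ be the law of a sign with mean $-\alpha b_e$. Define $\nu$ by drawing $S\sim\pi$ and then drawing the $Z_e$ independently, from $Q_e$ on $\delta(S)$ and from $P_e$ elsewhere.

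The set $\mathcal G=\{z:\max_{S\subseteq W}L(S)\le2M\}$ has $P(\mathcal G)\ge1/2$. Let $d$ be the convex distance to $\mathcal G$, as in (F2). Using coefficients proportional to $w_e$ on $\delta(S)$ gives
$$d(Z)\ge\frac{L(S)-2M}{2\big(\sum_{e\in\delta(S)}w_e^2\big)^{1/2}}.$$
Given the planted set $S$, (2) shows that $L(S)$ has mean at least $2\alpha B$. Since $2M\le\alpha B$, we get $\mathbf E_\nu d\ge\alpha\sqrt B/C_0$. By (F2),
$$\mathrm{KL}(\nu\|P)\ge\alpha^2B/C_0-\log2. \tag{9}$$

*Step 3: bounding the divergence from above.* Put $\ell_e=\log(Q_e(Z_e)/P_e(Z_e))$. Then $d\nu/dP=\mathbf E_{S'\sim\pi}\exp(\sum_{e\in\delta(S')}\ell_e)$. Write $F=\delta(S)$ for the planted cut. Jensen's inequality in the coordinates outside $F$ gives
$$\mathrm{KL}(\nu\|P)\le\mathbf E_{S,Z}\log\mathbf E_{S'}\exp\Big(\sum_{e\in F\cap\delta(S')}\ell_e\Big).$$
Under $Q_e$, the mean of $\ell_e$ is at most $\alpha^2b_e^2+c_e+\alpha b_ew_e/2\le(1+\varepsilon)c_e$, by (2). Its centered version $\xi_e$ satisfies $|\xi_e|\le2w_e$. Thus
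$$\mathrm{KL}(\nu\|P)\le\mathbf E_{S,Z}\max_{S'}\sum_{e\in F\cap\delta(S')}\xi_e\;+\;\mathbf E_S\log\mathbf E_{S'}\,e^{(1+\varepsilon)c(F\cap\delta(S'))}, \tag{10}$$
where the maximum is over sets with at most $k$ changes along the list.

For the first term, note that on any $n$ edges the boundaries $\delta(S')$ leave at most $2\sum_{i\le k}\binom{2n}i$ different traces. Their VC dimension is therefore $O(k)$. By (F3), the first term is at most $C_0\sqrt{kB}\le C_0B/\sqrt{\lambda_0}$.

For the second term, fix $F$. Let the *load* of a node be the weight of its incident edges in $F$, so the total load is at most $4B$. Cut the list greedily into blocks, each of which is a single node or has load at most $\sqrt{\lambda_0}$. Two consecutive blocks together have load above $\sqrt{\lambda_0}$, so there are at most $8B/\sqrt{\lambda_0}+1$ blocks.

The *pattern* of $S'$ records whether each block is inside $S'$, outside it, or split. The pattern determines the set $A\subseteq F\cap\delta(S')$ of edges of $F$ that join inside blocks to outside blocks. At most $k$ blocks are split, so $c(F\cap\delta(S'))\le c(A)+k\sqrt{\lambda_0}$. Applying (8) to each pattern,
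$$\mathbf E_{S'}\,e^{(1+\varepsilon)c(F\cap\delta(S'))}\le3^{8B/\sqrt{\lambda_0}+1}\cdot\frac2{\Pr[\mathcal E]}\cdot e^{2k\sqrt{\lambda_0}}.$$

Since $B/\sqrt{\lambda_0}\ge1$, (10) now gives
$$\mathrm{KL}(\nu\|P)\le\log\frac1{\Pr[\mathcal E]}+\frac{C_0B}{\sqrt{\lambda_0}}.$$
For $\lambda_0$ large in terms of $\alpha$ and $C_0$, this and (9) imply (7). ∎

Fix such a constant $\lambda_0$ that also satisfies $e^{-\varepsilon\lambda_0/2}\le\varepsilon/4$. Let $R=\{v:\lambda_v<\lambda_0\}$. By Lemma 4.2,
$$|R|\le C\cdot\mathrm{OPT},\qquad|U|\le C\tau^{-32/s}\,\mathrm{OPT}. \tag{11}$$
Let $f_x(t)$ be the largest number of disjoint nonempty sets $S\subseteq V\setminus R$ that have $c(S)\le x$ and a closed boundary at time $t$.

**Lemma 4.6.** *For $x\ge1$ and $0<t\le1$,*
$$\log\mathbf E\,e^{\varepsilon f_x(t)/2}\le Cx\,e^{(1-t+2\varepsilon)x}\,\mathrm{OPT}.$$

*Proof:* All sets counted by $f_x$ lie in $W=\{v:\lambda_0\le\lambda_v\le x\}$. Under the uniform prior,
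$$\max_{S\subseteq W}L(S)\le\log\sum_{S\subseteq W}e^{L(S)}=-\log\Pr[Y_W\mid X,Y_{V\setminus W}].$$
Take expectations. Subadditivity of entropy, Fano's inequality and Lemma 4.2 give
$$M\le\sum_{v\in W}\mathrm{err}_v\big(1+\log(1/\mathrm{err}_v)\big)\le Cx\cdot\mathrm{OPT}.$$
A uniformly random subfamily of $f$ disjoint nonempty subsets of $W$ has a union with expected boundary weight at least $f\lambda_0/4$. Hence $f_x(1+\varepsilon)\le4K/\lambda_0$, and Lemma 4.5 gives $\mathbf Ef_x(1+\varepsilon)\le Cx\cdot\mathrm{OPT}$.

A closed boundary of weight at most $x$ stays closed for a further time $t'$ with probability at least $e^{-t'x}$. Since $1+\varepsilon-te^{-\varepsilon}\le1-t+2\varepsilon$, it follows that
$$\mathbf Ef_x(te^{-\varepsilon})\le Cx\,e^{(1-t+2\varepsilon)x}\,\mathrm{OPT}.$$

It remains to pass to the exponential moment. Closing one edge increases $f_x$ by an amount in $[0,2]$, and this property survives averaging over other edges. For $z\in(0,1)$ and $a\in[0,\varepsilon]$,
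$$\log(1-z+ze^{a})\le a\cdot\frac{ze^\varepsilon}{1-z+ze^\varepsilon}\le a\,z^{e^{-\varepsilon}}.$$
The first step bounds the derivative in $a$, and the second is Bernoulli's inequality. Apply this to one edge at a time, with $z=e^{-tc_e}$. The result is $\log\mathbf E\,e^{\varepsilon f_x(t)/2}\le\frac\varepsilon2\mathbf Ef_x(te^{-\varepsilon})$. ∎

We now relate the error of MAP to the number of clusters. Let $\mathcal D$ consist of the sets $D\subseteq V$ for which every component of $G[D]$ meets $U$. Let $\widehat D\in\mathcal D$ be the union of the mislabelled components that meet $U$, for a maximizer of (1) with the largest error. Since $L(\widehat D)\ge0$, Jensen's inequality and (3) give
$$\varepsilon\tau\,\mathbf E|\widehat D|\le\log\mathbf E\,e^{\varepsilon c(\widehat D)}\le\log\sum_{D\in\mathcal D}e^{-(1-\varepsilon)c(D)}. \tag{12}$$

Let $I$ be the set of nodes with no open path in $G$ to $U$ at time $1/2$. For $t\ge1/2$, let $\kappa(t)$ count the clusters at time $t$ that avoid $I$, $R$ and the root. Then $\kappa(1/2)\le|U|$.

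Fix $D\in\mathcal D$. By Lemma 4.3 with $A=D\cap U$, with probability at least $e^{-(1-\varepsilon)c(D)}$ the set $D$ avoids $I$ and has a closed boundary at time $1-2\varepsilon$. In that case $D$ is a union of clusters that avoid $I$ and the root. There are at most $\kappa(1-2\varepsilon)+|R|$ such clusters, so
$$\sum_{D\in\mathcal D}e^{-(1-\varepsilon)c(D)}\le2^{|R|}\,\mathbf E\,2^{\kappa(1-2\varepsilon)}. \tag{13}$$

Clusters with light boundaries are few by Lemma 4.6, and clusters with heavy boundaries merge quickly. The last lemma applies this alternative on $J$ time scales.

**Lemma 4.7.** $\log\mathbf E\,2^{\kappa(1-2\varepsilon)}\le C\tau^{-9\eta}\,\mathrm{OPT}$.

*Proof:* Put
$$\theta=\varepsilon/4,\qquad y=\eta\log(1/\tau)+2,\qquad t_j=1-2^{-j},\qquad x_j=2^{j+2}y,$$
and let $A_j=\log\mathbf E\,e^{\theta\kappa(t_j)}$. Note that $t_1=1/2$ and $t_{J+1}=1-3\varepsilon$.

Fix $1\le j\le J$, condition on the process up to time $t_j$, and write $f=f_{x_j}(t_j)$. At any later time, at most $f$ of the counted clusters have boundary weight at most $x_j$. Opening a boundary edge of a counted cluster lowers $\kappa$ by one. Thus $(\kappa-f)_+$ decreases at rate at least $(\kappa-f)_+\,x_j/2$. By (F1), $\kappa(t_{j+1})$ is dominated by $f+\mathrm{Bin}(\kappa(t_j),e^{-y})$. Since $e^\theta-1\le2\theta$,
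$$e^{A_{j+1}}\le\mathbf E\exp\big(\theta f+2e^{-y}\theta\,\kappa(t_j)\big).$$

Apply the Cauchy–Schwarz inequality, and then Jensen's inequality using $4e^{-y}\le1$. Because $(1-t_j+2\varepsilon)x_j\le8y$, Lemma 4.6 gives
$$A_{j+1}\le\tfrac12\log\mathbf E\,e^{2\theta f}+2e^{-y}A_j\le Cy\,e^{8y}\,\mathrm{OPT}+\tau^\eta A_j.$$
We have $A_1\le|U|$ and $\eta J\ge32/s$. So (11) yields $A_{J+1}\le C\tau^{-9\eta}\,\mathrm{OPT}$.

Finally, every counted cluster has boundary weight at least $\lambda_0$. By (F1), $\kappa(1-2\varepsilon)$ is dominated by $\mathrm{Bin}(\kappa(t_{J+1}),e^{-\varepsilon\lambda_0/2})$. Since $e^{-\varepsilon\lambda_0/2}\le\theta$, we get $\log\mathbf E\,2^{\kappa(1-2\varepsilon)}\le A_{J+1}$. ∎

Combining (11)–(13) with Lemma 4.7 gives $\mathbf E|\widehat D|\le C\tau^{-1-9\eta}\,\mathrm{OPT}$. Every other mislabelled node $v$ lies in a set $S\in\mathcal C_v$ with $L(S)\ge0$. By Lemma 4.4, these nodes contribute at most $C\cdot\mathrm{OPT}$. This completes the proof of Theorem 4.1.

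### 4.2 Lower Bound

**Theorem 4.8.** *For every $p\in(0,1/2)$ there is $C=C(p)$ such that, whenever $\beta\le1/C$, there are arbitrarily large connected graphs with*
$$\mathrm{OPT}\le C\beta^2N\qquad\text{and}\qquad e(\mathrm{MAP})\ge\big(\tfrac12-C\beta^2\big)N.$$
*Deleting at most $C\beta^2N$ edges reduces the error of MAP to at most $C\beta^2N$.*

Since $\rho\ge1$ always, this gives $\rho(p,q)\ge c(p)\beta^{-2}$ for all $q$.

Consider a graph with two terminals $u,u'$, and maximize the edge part of (1) over its other nodes. By symmetry under a global flip, the result has the form $\text{const}+h\,\sigma_u\sigma_{u'}$. We call the random variable $h$ the *coupling*.

Couplings add in parallel. In series they combine to $\operatorname{sign}(h_1h_2)\min\{|h_1|,|h_2|\}$. In particular, a path with $k$ edges has coupling $\pm1$, with mean $b^k$.

**Lemma 4.9 (Gadget Lemma).** *For every $p\in(0,1/2)$ there is a connected planar graph $\Gamma$, with both terminals on the outer face, whose coupling has negative mean.*

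*Proof:* A *cable* consists of $k$ parallel paths with two edges each. Its coupling satisfies $|h|\le k$, and $h/k\to b^2$ in probability as $k\to\infty$.

A *coin* consists of $k^3$ parallel paths with $k$ edges each. Its coupling is a sum of $k^3$ independent signs, with total mean $k^3b^k\to0$. By the central limit theorem, $\Pr[h>3k]$ and $\Pr[h<-3k]$ both tend to $1/2$.

Take nodes $v_1,\dots,v_5$, with terminals $v_1$ and $v_5$. Join $v_i$ to $v_{i+1}$ by a cable with coupling $h_i$, for $1\le i\le4$. Join $v_1$ to $v_3$ by a coin, and $v_2$ to $v_4$ by another. The underlying shape is a quadrilateral $v_1v_2v_4v_3$ with the chord $v_2v_3$ and a pendant node $v_5$. So the graph has the required embedding.

With probability $1-o(1)$, both coins have couplings larger than $3k$ in absolute value. Let $a,a'$ be their signs, and write $\sigma_i$ for the value at $v_i$. Given $\sigma_1$ and $\sigma_4$, the optimum satisfies both coins, so $\sigma_3=a\sigma_1$ and $\sigma_2=a'\sigma_4$. The coupling between $v_1$ and $v_4$ is then
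$$a'h_1+aa'h_2+ah_3=k\big(b^2(a+a'+aa')+o(1)\big),$$
where the error term tends to zero in probability.

The factor $a+a'+aa'$ is $3$ with limiting probability $1/4$, and is $-1$ otherwise. The fourth cable, in series, caps the magnitude of the coupling at $k(b^2+o(1))$. So the coupling $h$ of the whole graph satisfies $|h|\le k$, and $h/k$ converges in law to $b^2$ with probability $1/4$ and $-b^2$ with probability $3/4$. Hence $\mathbf Eh/k\to-b^2/2$, and any large $k$ works. ∎

Fix this gadget. Let $-\mu<0$ be its mean coupling, and let $g\ge7$ be its number of nonterminal nodes. Both depend only on $p$. For $m\le n$, let $G_{n,m}$ consist of two cliques with $n$ nodes each, joined by $m$ disjoint copies of $\Gamma$. Each copy has one terminal in each clique, so $N=2n+gm$.

**Lemma 4.10.** *Fix $p$, $q$ and $0\le\gamma_1\le\mu/(4g)$. Let $n,m\to\infty$ with $20\gamma_1\beta n/\mu\le m\le n$.*

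*(a) With probability $1-o(1)$, for every $\gamma\in[0,\gamma_1]$, every maximizer of (1) on $G_{n,m}$ mislabels exactly one of the two cliques, and does so entirely.*

*(b) If the gadget edges are deleted, MAP has error at most $gm+o(1)$. In particular, $G_{n,m}$ has $\mathrm{OPT}\le gm+o(1)$.*

*Proof:* Let $S$ be a nonempty subset of a clique, with $|S|\le n/2$. By Hoeffding's inequality, the $Z_e$ on the clique edges leaving $S$ sum to at least $bn|S|/4$, except with probability $e^{-b^2n|S|/16}$. By a union bound, this holds for all such $S$ with probability $1-e^{-\Omega(n)}$.

Each clique node appears in only $O(1)$ other terms of (1), each of bounded size. So, on this event and for large $n$, flipping the minority within a clique increases the score. Every maximizer is therefore constant on each clique.

With probability $1-o(1)$, the gadget couplings sum to at most $-\mu m/2$, and each clique has $|\sum_vZ_v|\le2\beta n$. Compare labelings that are constant on each clique. The best edge score with opposite values of $\sigma$ on the cliques exceeds the best with equal values by at least $\mu m$. The node scores of any two such labelings differ by at most
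$$2\gamma(gm+4\beta n)\le\tfrac12\mu m+\tfrac25\mu m<\mu m.$$
So every maximizer takes opposite values on the two cliques. This proves (a).

Without the gadget edges, MAP is still constant on each clique, and it chooses the sign by a majority of node observations. Both cliques are correct except with probability exponentially small in $n$. This proves (b). ∎

To prove Theorem 4.8, let $\gamma_1$ be the true node weight, which is $O(\beta)$. For small $\beta$ it is at most $\mu/(4g)$. Take $n$ large and $m=\lceil20\gamma_1\beta n/\mu\rceil=O(\beta^2n)$. Lemma 4.10 gives $e(\mathrm{MAP})\ge(1-o(1))n$ and $\mathrm{OPT}=O(\beta^2n)$. The gadgets contain $O(\beta^2n)$ nodes and edges, so all three claims follow.

## 5 Extensions

### 5.1 Learned Weights

In applications the node weight in (1) is learned, and it need not equal its probabilistic value. The lower bound survives, up to a logarithm, even if $\gamma$ is chosen optimally for the graph.

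**Theorem 5.1.** *For every $p\in(0,1/2)$ there is $c>0$ such that, for all sufficiently small $\beta$, some graph has the following property. For every $\gamma\ge0$, maximizing (1) gives error at least*
$$\frac{c}{\beta^2\log(1/\beta)}\cdot\mathrm{OPT}.$$

*Proof:* Put $\ell=\lfloor\beta^{-2}\rfloor$, $k=\lceil4b^{-2}\log(1/\beta)\rceil$ and $\gamma_1=2k/\sqrt\ell=O(\beta\log(1/\beta))$. Let $n$ be a large multiple of $\ell$. The graph has two components. The first is $G_{n,m}$ with $m=\lceil20\gamma_1\beta n/\mu\rceil$. The second has one clique of size $n$ and $n/\ell$ cliques of size $\ell$. Each small clique is joined to the large one by a matching with $k$ edges.

In the second component, the large clique can be decoded on its own. Each small clique can be decoded up to sign from its own edges, and its sign can be chosen by a majority over its matching. This fails with probability $O(\beta^2)$. Together with Lemma 4.10(b), we get $\mathrm{OPT}=O(\beta^2\log(1/\beta)\,n)$.

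It remains to show that every $\gamma$ gives error $\Omega(n)$. For $\gamma\le\gamma_1$ this is Lemma 4.10(a). Let $\gamma>\gamma_1$, and let $Q$ be a small clique. With probability bounded away from zero, all of the following hold:

1. $\sum_{v\in Q}Z_v\le-\sqrt\ell$;
2. $\sum_{u\in Q\setminus\{v\}}Z_{uv}\in[0.95\,b\ell,\ 1.05\,b\ell]$ for every $v\in Q$;
3. $\sum_{uv\subseteq Q}Z_{uv}Z_uZ_v\ge-\ell^{3/2}$.

Indeed, the first has constant probability by the central limit theorem. The other two have probability $1-o(1)$ as $\ell\to\infty$, by Hoeffding's inequality conditional on the $Z_v$.

On this event, suppose a maximizer mislabels exactly the set $S$ within $Q$, where $|S|\le0.05\,b\ell$. By item 2, the $Z_e$ between $S$ and $Q\setminus S$ sum to at least $0.9\,b\ell|S|$. There are three cases.

- If $S=\emptyset$, flipping all of $Q$ gains at least $2\gamma\sqrt\ell-2k>0$.
- If $S\ne\emptyset$ and $\gamma\le0.8\,b\ell$, correcting $S$ gains at least $2|S|(0.9\,b\ell-\gamma-1)>0$.
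- If $\gamma>0.8\,b\ell$, the terms of (1) that touch $Q$ sum to at most $0.525\,b\ell^2+0.1\,\gamma\ell+k$. Setting $\sigma_v=Z_v$ on $Q$ makes their sum at least $\gamma\ell-\ell^{3/2}-k$, which is larger.

Each case contradicts optimality. So every small clique contributes expected error $\Omega(\ell)$. ∎

### 5.2 Inference From Edges Alone

Theorem 4.1 has no analogue for the two-stage algorithm of [5], whose first stage maximizes (1) with $\gamma=0$. Take $G_{n,m}$ with $m=\lceil\sqrt n\rceil$. By Lemma 4.10(a), that algorithm has error $(1/2-o(1))N$, whichever sign its second stage selects.

Yet the edges alone determine all but $O(\sqrt N)$ labels up to a global sign. To see this, decode each clique up to sign. Then align the cliques by a majority vote over one fixed terminal-to-terminal path in each gadget. The votes are independent and have a constant bias toward the truth.

The same comparison applies to $m$ parallel copies of $\Gamma$ with shared terminals $u,u'$, which form a planar graph. With probability $1-e^{-\Omega(m)}$, the vote gets $Y_uY_{u'}$ right and every maximizer of the edge score gets it wrong. In physical terms, independent $\pm1$ couplings with any fixed mean in $(0,1)$ can produce an averaged ground-state correlation arbitrarily close to $-1$.

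## 6 Discussion

The constant-factor optimality that [5] proved for a variant of MAP on low-noise grids holds for exact MAP on every graph and at every edge noise. The constant must grow like $(1-2q)^{-2}$, and it grows no faster up to a subpolynomial factor.

Our bounds determine the exponent but not the exact order. We do not know whether the factor $\beta^{-\eta}$ in Theorem 4.1 can be removed, and our constant grows very quickly as $\eta\to0$. The theorem also concerns exact maximizers and makes no claim about running time. It would be interesting to know which relaxations of MAP inherit the bound, and what the price of MAP inference is with more than two labels.

## Appendix A: Standard Tools

**(F1) Death processes.** Let $n(t)$ be a nonincreasing process on the nonnegative integers that, given the past, jumps down at rate at least $a\,n(t)$. Given the past up to time $t$, the value $n(t+t')$ is stochastically dominated by $\mathrm{Bin}(n(t),e^{-at'})$. This follows by coupling with $n(t)$ independent exponential lifetimes of rate $a$.

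**(F2) Convex distance** [15, Theorem 4.1.1]. Let $P$ be a product measure on a finite product space, and let $\mathcal G$ have positive probability. Define
$$d(z)=\sup_{a\ge0,\ \|a\|_2\le1}\ \min_{z'\in\mathcal G}\ \sum_{e:\,z_e\ne z'_e}a_e.$$
Then $\mathbf E_P\,e^{d^2/4}\le1/P(\mathcal G)$. By the variational formula for relative entropy, every law $\nu$ therefore satisfies
$$\tfrac14\mathbf E_\nu d^2\le\mathrm{KL}(\nu\|P)+\log\frac1{P(\mathcal G)}.$$

**(F3) VC classes.** Let $\xi_e$ be finitely many independent centered variables with $|\xi_e|\le a_e$. Let $\mathcal F$ be a nonempty family of index sets with VC dimension at most $k$, where $k\ge1$. Then, with an absolute implied constant,
$$\mathbf E\max_{A\in\mathcal F}\sum_{e\in A}\xi_e=O\Big(\sqrt{k\textstyle\sum_ea_e^2}\Big).$$
This is Dudley's inequality combined with the covering bound for VC classes, applied to the measure proportional to $a_e^2$ [16, Theorems 8.1.3 and 8.3.18].
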